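\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Remark}{\bf Remark}[section]
\newtheorem{Problem}{\bf Problem}[section]
\newtheorem{Theorem}{\bf Theorem}[section]
\newtheorem{Lemma}{\bf Lemma}[section]
\newtheorem{Assumption}{\bf Assumption}[section]
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\begin{document}

\title{A Short Proof of the Liu--Huang Theorem on Leader-Following Consensus via Synchronous Sampled-Data Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Huang proved that identical stabilizable linear agents, sampled synchronously and possibly aperiodically, achieve leader-following consensus under a Riccati-based control law when an upper bound on the sampling intervals is below an explicit threshold. Every follower must be reachable from the leader in each network and, if the network switches, the graph matrices must share a diagonal Lyapunov matrix. We give a short direct proof of this theorem. After one term is added to the usual quadratic Lyapunov function, a single differentiation reduces the theorem to the sign of a discriminant. Under the same assumptions and with the same gain, the proof gives exponential convergence and multiplies the threshold by the square root of the condition number of the matrix defining the quadratic Lyapunov function.
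\end{abstract}

\begin{IEEEkeywords}
Leader-following consensus, aperiodic sampling, time-dependent Lyapunov functions.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} the leader-following consensus problem, each agent of a network must track a leader while using only the information supplied by its neighbors. For general linear agents that communicate continuously, a standard solution feeds back relative states through a gain computed from a Riccati equation or inequality \cite{Ni,Tuna}. A digital controller, however, reads these states only at sampling instants and holds its output in between. One then needs to know how long the sampling intervals may be.

For a single plant, this question has a large literature, surveyed in \cite{Hetel}. One successful method is to let the Lyapunov function depend on the time elapsed since the last sample. For example, references \cite{Nagh} and \cite{Fridman} used time-dependent functionals to obtain linear matrix inequality conditions, and reference \cite{Briat13} used time-dependent quadratic forms. In \cite{Nesic}, an explicit sampling bound was obtained by weighting the squared sampling error with the solution of a scalar Riccati differential equation. For multi-agent systems, linear matrix inequality conditions for leader-following consensus were given in \cite{Ding}, asynchronous average consensus over undirected graphs was studied in \cite{Xiao}, and a leader-following protocol with a reset part was analyzed as a hybrid system in \cite{Zhao}.

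Liu and Huang \cite{LH}, correcting and extending \cite{LH0}, gave a closed-form sampling threshold for general linear agents with synchronous sampling over static and switching directed networks. Their proof has three stages. It bounds the sampling error by the running maximum of a Lyapunov function, shows by contradiction that this maximum is attained at the last sampling instant, and then applies a separately proved lemma on differential inequalities with a sampled term.

In this paper, we replace all three stages by one derivative computation. The method is that of \cite{Nagh,Fridman,Nesic}. Our contribution is a choice of the time-dependent term for which the computation closes in a few lines, with no matrix inequality or auxiliary differential equation to solve, and covers the whole range of sampling intervals allowed in \cite{LH}. Under the assumptions of \cite{LH} on the agents and the graphs, it also gives somewhat more than is stated there. First, the threshold is never smaller, and it is about $1.85$ times as large for the example of \cite{LH}. Second, the convergence is exponential, uniformly over the admissible sampling sequences and switching signals. Third, the sampling intervals need no positive lower bound, provided the sampling instants tend to infinity.

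\textbf{Notation:} $\mathbb{N}=\{0,1,2,\dots\}$, $\otimes$ is the Kronecker product, and $\mathrm{col}(\cdot)$ stacks column vectors. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite, and $\lambda_{\min}$, $\lambda_{\max}$ are the extreme eigenvalues.

\section{Preliminaries and Problem Formulation}
The setting is that of \cite{LH}. The leader and the $N$ followers obey
\begin{equation}\label{agents}
\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N,
\end{equation}
with $x_0,x_i\in\mathbb{R}^n$ and $u_i\in\mathbb{R}^m$.

Let $\bar{\mathcal G}_p$, $p\in\mathcal P$, be finitely many digraphs without self-loops on the nodes $0,1,\dots,N$. A piecewise constant signal $\sigma:[0,\infty)\to\mathcal P$ selects the active one. Set $\bar a^p_{ij}=1$ if $\bar{\mathcal G}_p$ has an edge from $j$ to $i$, and $\bar a^p_{ij}=0$ otherwise. The matrix $H_p\in\mathbb{R}^{N\times N}$ has off-diagonal entries $-\bar a^p_{ij}$ and diagonal entries $\sum_{j=0}^N\bar a^p_{ij}$. For a static network we drop the index $p$.

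All agents sample at the same instants $0=t_0<t_1<\cdots$, which satisfy
\begin{equation}\label{sampling}
t_{s+1}-t_s\le\bar T\quad(s\in\mathbb{N}),\qquad \lim_{s\to\infty}t_s=\infty .
\end{equation}
This includes the sequences considered in \cite{LH}, for which $0<\underline T\le t_{s+1}-t_s\le\bar T$. On $[t_s,t_{s+1})$, follower $i$ applies
\begin{equation}\label{law}
u_i(t)=K\sum_{j=0}^N\bar a_{ij}^{\sigma(t_s)}\big(x_j(t_s)-x_i(t_s)\big).
\end{equation}
By the definition of $H_p$, the tracking error $\bar x=\mathrm{col}(x_1-x_0,\dots,x_N-x_0)$ satisfies, on this interval,
\begin{equation}\label{error}
\dot{\bar x}(t)=(I_N\otimes A)\bar x(t)-(H_{\sigma(t_s)}\otimes BK)\bar x(t_s).
\end{equation}

\begin{Problem}\label{prob}
Find $K$ and $\bar T>0$ such that $\bar x(t)\to0$ as $t\to\infty$ for every initial state and every sampling sequence satisfying \eqref{sampling}.
\end{Problem}

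\begin{Assumption}\label{A1}
$(A,B)$ is a stabilizable pair.
\end{Assumption}

Fix any $\mu_1,\mu_2>0$. Under Assumption \ref{A1}, the equation
\begin{equation}\label{riccati}
PA+A^TP-\mu_1PBB^TP+\mu_2I_n=0
\end{equation}
has exactly one positive definite solution $P$ \cite{Kucera}.

\begin{Remark}
If $B=0$, then $A$ is Hurwitz by Assumption \ref{A1}, and $\bar x$ decays exponentially whatever the sampling. We take $B\ne0$ from now on, so that the thresholds below and in \cite{LH} have nonzero denominators.
\end{Remark}

\section{A Technical Lemma}
The following lemma contains all of the stability analysis.

\begin{Lemma}\label{lem}
Let $\{t_s\}$ satisfy \eqref{sampling}, and let $x$ be a continuous solution of
\[
\dot x(t)=Fx(t)-G_sx(t_s),\qquad t\in[t_s,t_{s+1}).
\]
Put $M_s=F-G_s$. Suppose that a symmetric positive definite matrix $Q$ and numbers $q,b,L>0$ satisfy, for all $s\in\mathbb{N}$,
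\begin{equation}\label{hyp}
\begin{gathered}
QM_s+M_s^TQ\le-qI,\\
2\|QG_s\|\le b,\qquad \|M_s\|\le L .
\end{gathered}
\end{equation}
If $bL\bar T<q$, then $V(t)=x^T(t)Qx(t)$ satisfies $V(t)\le e^{-\gamma t}V(0)$ for all $t\ge0$, where $\gamma>0$ depends only on $Q,q,b,L,\bar T$.
\end{Lemma}

\begin{Proof}
For every vector $y$, \eqref{hyp} gives
\[
q\|y\|^2\le-2y^TQM_sy\le2L\|Qy\|\|y\|.
\]
Taking $y=G_sz$ yields $q\|G_sz\|\le bL\|z\|$, so $\bar T\|G_s\|\le1$.

For $t\in(t_s,t_{s+1})$, let $\tau=t-t_s$, and let $w=(x(t)-x(t_s))/\tau$ be the mean velocity since the last sample. Then
\begin{equation}\label{xw}
\dot x=M_sx+\tau G_sw,\qquad \tau\dot w=\dot x-w .
\end{equation}
Define
\begin{equation}\label{W}
W=V+\frac{b}{2L}\,\tau(\bar T-\tau)\|w\|^2 .
\end{equation}
Using \eqref{xw}, \eqref{hyp} and $\tau(\bar T-\tau)\|G_s\|\le\bar T^2\|G_s\|/4\le\bar T/4$, we get
\begin{align}
\dot W&=2x^TQ\dot x+\frac bL(\bar T-\tau)w^T\dot x-\frac{b\bar T}{2L}\|w\|^2\notag\\
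&\le-q\|x\|^2+b\tau\|x\|\|w\|+b(\bar T-\tau)\|x\|\|w\|\notag\\
&\qquad+\frac{b\bar T}{4L}\|w\|^2-\frac{b\bar T}{2L}\|w\|^2\notag\\
&=-q\|x\|^2+b\bar T\|x\|\|w\|-\frac{b\bar T}{4L}\|w\|^2 .\label{dW}
\end{align}
This quadratic form in $(\|x\|,\|w\|)$ has discriminant $b\bar T(bL\bar T-q)/L<0$, so it is negative definite. Since $W\le\|Q\|\|x\|^2+\frac{b\bar T^2}{8L}\|w\|^2$, it follows that $\dot W\le-\gamma W$ for some $\gamma>0$ depending only on $Q,q,b,L,\bar T$.

Finally, $V\le W$, and $W(t)\to V(t_s)$ as $t\downarrow t_s$ because $w\to M_sx(t_s)$. Hence $V(t)\le e^{-\gamma(t-t_s)}V(t_s)$ on $(t_s,t_{s+1})$, and by continuity on $[t_s,t_{s+1}]$. Induction on $s$ gives the claim.
\end{Proof}

\begin{Remark}
The function \eqref{W} has close predecessors. Its second term is a multiple of
\[
\frac{\bar T-\tau}{\tau}\,\|x(t)-x(t_s)\|^2 ,
\]
a squared sampling error with a decreasing weight. Such terms occur in \cite{Nagh} with an affine weight, and in \cite{Nesic} with a weight defined by a differential equation. The same expression is the lower bound that Jensen's inequality gives for $(\bar T-\tau)\int_{t_s}^t\|\dot x(r)\|^2dr$, a term of the type introduced in \cite{Fridman}; see \cite{Briat11} for the use of Jensen's inequality in this setting. With this particular weight, the two cross terms in \eqref{dW} add up to a term whose coefficient does not depend on $\tau$.
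\end{Remark}

\section{Static Network Case}\label{static}
We first apply Lemma \ref{lem} to a fixed digraph $\bar{\mathcal G}$.

\begin{Assumption}\label{A2}
$\bar{\mathcal G}$ contains a directed path from node $0$ to each of the nodes $1,\dots,N$.
\end{Assumption}

\begin{Remark}
Under Assumption \ref{A2}, all eigenvalues of $H$ have positive real parts \cite[Lemma 4]{Hu}. Since the off-diagonal entries of $H$ are nonpositive, some positive definite diagonal matrix $D$ then makes $DH+H^TD$ positive definite \cite[Theorem 2.5.3]{Horn}. We fix any such $D$. The existence of $P$ and $D$, which is needed even to define the gain, is all that our proofs take from the literature.
\end{Remark}

Let $d_m$, $d_M$ be the smallest and largest eigenvalues of $D$, and let $\lambda_m$, $\lambda_M$ be those of $D\otimes P$. Set
\begin{equation}\label{const}
\begin{aligned}
\lambda_1&=\lambda_{\min}(DH+H^TD),\qquad \alpha_1=\mu_1d_M/\lambda_1,\\
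\alpha_2&=2\alpha_1\|DH\|\|PBB^TP\|,\\
L&=\|A\|+\alpha_1\|H\otimes BB^TP\|,\qquad T^*=\frac{d_m\mu_2}{\alpha_2L}.
\end{aligned}
\end{equation}
The condition imposed in \cite{LH} is $\bar T<\sqrt{c_1/c_2}$, where
\[
c_1=\frac{d_m\mu_2}{2\lambda_M},\qquad
c_2=\frac{\alpha_2^2}{2d_m\mu_2}\cdot\frac{L^2}{\lambda_m}.
\]
Since
\begin{equation}\label{compare}
\sqrt{c_1/c_2}=\sqrt{\lambda_m/\lambda_M}\;T^*\le T^*,
\end{equation}
the next theorem contains Theorem 4.1 of \cite{LH}.

\begin{Theorem}\label{T1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, $K=\alpha_1B^TP$, and $0<\bar T<T^*$. Then there is $\gamma>0$ such that, for every initial state and every sampling sequence satisfying \eqref{sampling}, the system \eqref{agents} under the control law \eqref{law} satisfies
\begin{equation}\label{decay}
\|\bar x(t)\|^2\le\frac{\lambda_M}{\lambda_m}\,e^{-\gamma t}\|\bar x(0)\|^2,\qquad t\ge0 .
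\end{equation}
In particular, $K$ and $\bar T$ solve Problem \ref{prob}.
\end{Theorem}

\begin{Proof}
System \eqref{error} has the form required by Lemma \ref{lem}, with $F=I_N\otimes A$ and $G_s=\alpha_1H\otimes BB^TP$. Take $Q=D\otimes P$, $q=d_m\mu_2$ and $b=\alpha_2$. Then $2\|QG_s\|\le b$, $\|M_s\|\le L$ and $bL\bar T<q$ are immediate from \eqref{const}. Moreover, $\alpha_1(DH+H^TD)\ge\mu_1d_MI_N\ge\mu_1D$, so \eqref{riccati} gives
\begin{align*}
QM_s+M_s^TQ&=D\otimes(PA+A^TP)\\
&\qquad-\alpha_1(DH+H^TD)\otimes PBB^TP\\
&\le-\mu_2D\otimes I_n\le-qI .
\end{align*}
Thus \eqref{hyp} holds, and the lemma yields \eqref{decay}.
\end{Proof}

\begin{Remark}
The term added in \eqref{W} cannot simply be omitted, because $V$ may increase between samples even below the threshold of \cite{LH}. Take $N=n=m=1$, $A=-1$, $B=H=D=1$, $\mu_1=2$ and $\mu_2=4$. Then $P=K=1$ and $\sqrt{c_1/c_2}=T^*=1$, while $\bar x(t)=(2e^{-t}-1)\bar x(0)$ on $[0,t_1]$. If $\bar x(0)\ne0$ and $\ln2<t_1<1$, then $V$ increases on $(\ln2,t_1)$. Arguments that keep $\dot V$ negative by bounding the relative sampling error, as in \cite{Tabuada}, therefore cannot cover the full range.
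\end{Remark}

\section{Switching Network Case}
For a switching network we use the graph condition of \cite{LH}.

\begin{Assumption}\label{A3}
Each $\bar{\mathcal G}_p$ satisfies Assumption \ref{A2}, and one positive definite diagonal matrix $D$ makes all the matrices $DH_p+H_p^TD$, $p\in\mathcal P$, positive definite.
\end{Assumption}

Replace three of the constants in \eqref{const} by their worst-case values
\begin{equation}\label{const2}
\begin{aligned}
\lambda_1&=\min_{p\in\mathcal P}\lambda_{\min}(DH_p+H_p^TD),\\
\alpha_2&=2\alpha_1\|PBB^TP\|\max_{p\in\mathcal P}\|DH_p\|,\\
L&=\|A\|+\alpha_1\max_{p\in\mathcal P}\|H_p\otimes BB^TP\|,
\end{aligned}
\end{equation}
and keep the formulas of Section \ref{static} for the others. The resulting $\alpha_1$, $c_1$ and $c_2$ are those used in \cite{LH} for switching networks, and \eqref{compare} remains valid. The next theorem therefore contains Theorem 5.1 of \cite{LH}.

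\begin{Theorem}\label{T2}
Suppose that Assumptions \ref{A1} and \ref{A3} hold, $K=\alpha_1B^TP$, and $0<\bar T<T^*$, with the constants \eqref{const2}. Then there is $\gamma>0$ such that the system \eqref{agents} under the control law \eqref{law} satisfies \eqref{decay} for every initial state, every switching signal, and every sampling sequence satisfying \eqref{sampling}. In particular, $K$ and $\bar T$ solve Problem \ref{prob}.
\end{Theorem}

\begin{Proof}
Take $G_s=\alpha_1H_{\sigma(t_s)}\otimes BB^TP$, and define $F,Q,q,b$ as in the proof of Theorem \ref{T1}. By \eqref{const2}, each inequality in that proof holds with $H_{\sigma(t_s)}$ in place of $H$. Lemma \ref{lem} gives \eqref{decay}, and $\gamma$ is independent of $\sigma$ because $Q,q,b,L,\bar T$ are.
\end{Proof}

\begin{Remark}
The Riccati computation in the proof of Theorem \ref{T1} is standard and also appears in \cite{LH}. The saving lies in the rest of the argument. Lemma \ref{lem} takes the place of the running-maximum estimates (19)--(22) of \cite{LH}, the contradiction argument (23)--(26) there, and the comparison lemma (4)--(9) there, together with their separate treatment of a vanishing sampled state. One could instead shorten \cite{LH} by quoting Halanay's inequality \cite{Halanay} after its estimate (22). That would move the argument about the maximum into the quoted result, and would keep both the estimates (19)--(22) and the factor $\sqrt{\lambda_m/\lambda_M}$ in \eqref{compare}. This factor is absent here because the sign of \eqref{dW} is decided without converting between $\|x\|^2$ and $V$.
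\end{Remark}

\section{An Example}
We compare the two thresholds on the four-follower example of \cite[Section VI]{LH}, in which
\[
A=\begin{bmatrix}-0.38&0.72\\-0.68&0.42\end{bmatrix},\qquad
B=\begin{bmatrix}0.26\\0.31\end{bmatrix},
\]
$D=I_4$ and $\mu_1=\mu_2=1$. The solution of \eqref{riccati} reported there is
\[
P=\begin{bmatrix}7.2138&-3.6897\\-3.6897&6.3388\end{bmatrix}.
\]
Its eigenvalues are approximately $3.061$ and $10.492$, so $\sqrt{\lambda_M/\lambda_m}\approx1.85$.

\subsection{Static Network Case}
For its static graph, \cite{LH} reports $K=[\,0.8874\ \ 1.2195\,]$ and the sampling bound $0.0186$. By \eqref{compare}, Theorem \ref{T1} gives $T^*\approx0.034$ for the same gain.

\subsection{Switching Network Case}
For its pair of switching graphs, \cite{LH} reports $K=[\,0.9483\ \ 1.3033\,]$ and the sampling bound $0.0167$. Theorem \ref{T2} gives $T^*\approx0.031$, again with the gain unchanged.

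\section{Conclusion}
We have derived the static and switching consensus theorems of \cite{LH} by differentiating the single function \eqref{W}. With the same assumptions on the agents and the graphs, and the same synchronous control law, the argument gives exponential convergence and multiplies the sampling threshold by $\sqrt{\lambda_M/\lambda_m}$.

The new threshold is still only a sufficient one. The proof also relies on a common sampling clock and a common matrix $D$, and we leave open whether an equally short argument can dispense with either.

\end{document}
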